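\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}

\title{A Simpler Robust Algorithm for\\ Overcomplete Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

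\begin{document}
\maketitle

\begin{abstract}
Hopkins, Schramm and Shi showed that a non-degenerate order-4 tensor over $\R^d$ of rank $n\le d^2$ can be decomposed in roughly $n^2d^3$ operations, even under adversarial noise of bounded spectral norm.
We give a short, self-contained proof of their theorem.

We keep their lifting idea and replace their rounding stage by a perceptron loop followed by a random walk on $\R^n$.
The analysis needs no matrix concentration, large deviation estimates, spectral truncation or implicit tensors.
It also gives a stronger conclusion under a weaker hypothesis: every component is recovered, and the exponent in the error bound improves from $1/16$ to $1/2$.
\end{abstract}

\section{Introduction}

The fourth moments of a random vector in $\R^d$ form a four-way array, or tensor.
In many statistical models this tensor is close to a short sum of rank-one terms, and the terms reveal the parameters of the model.
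This leads to the \emph{tensor decomposition} problem: given
\begin{equation}\label{eq:input}
  T=\sum_{i=1}^n a_i^{\ot4}+E ,
\end{equation}
find the unit vectors $a_1,\dots,a_n\in\R^d$, approximately and up to sign.
We view $T$ and the noise $E$ as $d^2\times d^2$ matrices, and assume only that the spectral norm $\|E\|$ is small.
The instance is \emph{overcomplete} if $n>d$.

Ma, Shi and Steurer \cite{MSS16} solved non-degenerate overcomplete instances in polynomial time by semidefinite programming.
Hopkins, Schramm and Shi \cite{HSS19} obtained comparable guarantees from a far faster spectral algorithm.
They lift $T$ to a tensor of order six, which is too large to write down and so is stored implicitly.
They then truncate the singular values of two of its reshapings and take top singular vectors of random contractions.
The analysis of this step is imported from Schramm and Steurer \cite{SS17}, and combines matrix concentration, a large deviation estimate and an averaging argument over the components.
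Two further procedures extract the candidate components and test them.

The purpose of this paper is to prove the theorem of \cite{HSS19} without this machinery.
Beyond textbook linear algebra and probability, we quote only the running times of standard eigenvector routines.

\subsection{Our Results}

We use the same three condition numbers as \cite{HSS19}.

\begin{definition}\label{def:cond}
Let $\sigma_n$ be the $n$th largest eigenvalue of $\sum_i a_i^{\ot2}(a_i^{\ot2})^\top$, and let $\mu$ be the spectral norm of $\sum_i a_i^{\ot3}(a_i^{\ot3})^\top$.
Let $J=\frac12(\Id-P_{2,3})$, where $P_{2,3}$ swaps the last two modes of $(\R^d)^{\ot3}$.
Let $\kappa$ be the minimum of $\|Jh\|$ over the unit vectors $h$ in
\[
  \mathcal H=\Span\{a_i\ot a_i\ot y \;:\; i\in[n],\ y\perp a_i\}.
\]
\end{definition}

\begin{theorem*}[Special case of Theorem~\ref{thm:main}]
Suppose that $d\le n\le d^2$, that $\sigma_n,\kappa,1/\mu=\Omega(1)$, and that $\|E\|\le\eps$ for a sufficiently small $\eps$.
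In time $\tO(n^{2+O(\eps)}d^3)$, a randomized algorithm finds at most $n$ vectors with the following property, with probability $0.99$.
Up to sign, every $a_i$ is within $O(\sqrt\eps)$ of one of the vectors, and each of the vectors is within $O(\sqrt\eps)$ of some $a_i$.
\end{theorem*}

Table~\ref{tab:compare} compares the general statement with the main theorem of \cite{HSS19}.
That theorem follows from ours for every choice of its parameters (Corollary~\ref{cor:hss}).
The separate question of bounding $\kappa$ for random components is not treated here.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \textbf{Bound on $\|E\|$} & \textbf{Recovered} & \textbf{Error} & \textbf{Runtime}\\
\hline
\cite{HSS19} & $\eps\sigma_n^7\kappa^2/\mu$ & $(1-\delta)n$ & $O(\frac{\eps}{\delta\beta})^{1/16}$ &
$\tO\big(\frac{nd^4}{\sqrt\sigma}+\frac{n^2d^3}{\kappa_0}+\frac{n^{2+O(\beta)}d^3}{\beta}\big)$\\
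\hline
this paper & $\eps\sigma_n^{5/2}\kappa/\sqrt\mu$ & $n$ & $O(\eps^{1/2})$ &
$\tO\big(nd^4+\frac{n^2d^3}{\kappa_0}+n^{2+O(\eps)}d^3\big)$\\
\hline
\end{tabular}
\caption{The two guarantees. The algorithms are given lower bounds $\sigma\le\sigma_n$ and $\kappa_0\le\kappa$.}
\label{tab:compare}
\end{table}

\subsection{Related works}

We discuss only the sources of the ideas used below; \cite{HSS19} gives a wider survey.

\paragraph{Lifting.}
The use of symmetry to pass from $\Span\{a_i^{\ot2}\}$ to higher tensor powers goes back to the FOOBI algorithm \cite{LCC07}.
Our lifting step is that of \cite{HSS19}, with a shorter analysis.
The identifiability argument, the whitening, the role of $\mu$, and the idea of reading off $a_i$ as a top singular vector of a reshaped lifted vector are all due to them.

\paragraph{Spectral rounding.}
Random contractions come from Jennrich's algorithm \cite{Har70}.
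That they become robust once further reshapings have bounded norm was observed in \cite{MSS16}.
Schramm and Steurer \cite{SS17} enforce such bounds by projecting onto convex sets that contain the signal.
Their projections control the error only in Frobenius norm, and so may erase some components.
They recover the missing ones by deflation, for orthonormal components and noise $O(\log\log n/\log^3n)$.
Ding et al.\ \cite{DdLST22} use the same rounding for random $3$-tensors, followed by power iteration and deflation.

Our balancing step has the same aim as these projections, but it also preserves closeness in spectral norm.
It is an instance of the relaxation method for linear inequalities \cite{Agm54,MS54}, and its analysis is the usual perceptron argument \cite{Nov62}.

\paragraph{Repeated measurements.}
In physics, our random walk is called a quantum trajectory.
Maassen and K\"ummerer \cite{MK06} determined when such trajectories purify.
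Bauer and Bernard \cite{BB11} proved that repeated commuting measurements drive the state to a common eigenvector exponentially fast, and perturbations of that setting are studied in \cite{BCFFS17}.
We need a bound with explicit dependence on the dimension under adversarial perturbations, and we prove it directly (Lemma~\ref{lem:walk}).
We know of no earlier use of this process for tensor decomposition.

\section{Overview of algorithm}

\paragraph{Lifting.}
Suppose first that $E=0$.
The image of $T$ is $\Span\{a_i^{\ot2}\}$, and whitening $T$ gives a matrix $W$ for which the vectors $b_i=Wa_i^{\ot2}$ form an orthonormal basis of $\R^n$.
When $\kappa>0$, the kernel of $J$ inside $\Span\{a_i^{\ot2}\}\ot\R^d$ is $\Span\{a_i^{\ot3}\}$.
Applying $W\ot\Id$ turns this space into $\Span\{b_i\ot a_i\}$.
Any orthonormal basis of the latter, written as an $nd\times n$ matrix, has the form
\begin{equation}\label{eq:U0}
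  U_0=\sum_{i=1}^n(b_i\ot a_i)\,c_i^\top
\end{equation}
for an unknown orthonormal basis $c_1,\dots,c_n$ of $\R^n$.
Since $U_0c_i=b_i\ot a_i$, it is enough to find the $c_i$.

\paragraph{Rounding.}
For a standard Gaussian $g\in\R^n$, reshape $W^\top g$ into a $d\times d$ matrix $G$. Then
\[
  M=U_0^\top(\Id\ot G)U_0=\sum_i\ip{g,b_i}\,c_ic_i^\top .
\]
The eigenvalues of $M$ are so closely spaced that its eigenvectors are unstable under noise, and we never compute them.
Instead we fix two functions with $f_0^2+f_1^2=1$.
From a unit vector $x$ we move to the normalization of $f_j(M)x$ with probability $\|f_j(M)x\|^2$, and repeat with a fresh $M$.
After logarithmically many steps $x$ is near some $\pm c_i$.
Since the $f_j$ are bounded, we need no control of the spectral norm of the noise in $M$.
It suffices that each $c_i$ remains an approximate eigenvector, with an eigenvalue nearly independent of the rest of $M$.

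\paragraph{Balancing.}
With noise, lifting gives only a matrix $U$ close to $U_0$ in spectral norm.
In another reshaping of the same $n\times d\times n$ array, the error may be $\sqrt d$ times larger, and then some $c_i$ may fail to be an approximate eigenvector.
So before rounding we look for a matrix $X$ that is close to $U$ and has norm about $1$ in the second reshaping.
Both conditions are convex and $U_0$ satisfies them.
The perceptron algorithm finds such an $X$ in at most $n$ updates.

\subsection*{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:tools} fix notation and record two standard facts.
Sections~\ref{sec:lift}, \ref{sec:balance} and~\ref{sec:round} treat the three stages, and Section~\ref{sec:final} combines them.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Linear algebra.}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $x=y+O(\xi)$ means $\|x-y\|=O(\xi)$.
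An \emph{isometry} is a matrix with orthonormal columns, and $\Pi_S$ is the orthogonal projector onto $S$.
We put $\dist_\pm(u,v)=\min(\|u-v\|,\|u+v\|)$.
The \emph{signed Hausdorff distance} between two finite sets is the least $r$ such that every point of either set is within $r$ of the other set in $\dist_\pm$.

\paragraph{Tensor manipulations.}
We identify $\R^m\ot\R^d$ with the $m\times d$ matrices.
A linear map $X\colon\R^n\to\R^n\ot\R^d$ has $n\times n$ \emph{slices} $X_1,\dots,X_d$, defined by $Xx=\sum_jX_jx\ot e_j$.
Let $X^\flat$ be the map with slices $X_1^\top,\dots,X_d^\top$.
This rearranges the entries of $X$, so it preserves Frobenius inner products, and
\begin{equation}\label{eq:flat}
  \ip{X^\flat b,\,c\ot a}=\ip{Xc,\,b\ot a}.
\end{equation}
For $U_0$ as in \eqref{eq:U0}, the map $U_0^\flat=\sum_i(c_i\ot a_i)b_i^\top$ is again an isometry.

\paragraph{Standing assumptions.}
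We take $d\ge2$, the case $d=1$ being trivial.
The algorithm is given $T$ as in \eqref{eq:input}, the rank $n$, and positive numbers $\eps,\sigma,\kappa_0$ such that
\begin{equation}\label{eq:hyp}
  \sigma_n\ge\sigma,\qquad \kappa\ge\kappa_0,\qquad \|E\|\le\eps\,\sigma_n^{5/2}\kappa/\sqrt\mu,\qquad \eps\le\eps_0 .
\end{equation}
Here $\eps_0$ is a small absolute constant. All implied constants are absolute and do not depend on $\eps_0$.
Note that $\sigma_n,\kappa\le1\le\mu\le n\le d^2$.

Averaging $T$ over the exchange of its first two modes, the exchange of its last two modes, and transposition fixes $\sum_ia_i^{\ot4}$ and does not increase $\|E\|$.
We therefore treat $T$ and $E$ as self-adjoint operators on the space of symmetric $d\times d$ matrices.

\section{Tools for analysis and implementation}\label{sec:tools}

\subsection{Perturbation of subspaces}

\begin{fact}\label{fact:align}
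Let $Q$ be an isometry with $n$ columns, and let $S$ be an $n$-dimensional subspace with $\|(\Id-\Pi_S)Q\|\le\xi<1$.
Then there is an isometry $Q_0$ with image $S$ and $\|Q-Q_0\|\le2\xi$.
\end{fact}
\begin{proof}
The matrix $\Pi_SQ$ is within $\xi$ of $Q$, so its singular values lie in $[1-\xi,1]$. Replace them by $1$.
\end{proof}

\subsection{Computing eigenvectors}

Running time counts operations on real numbers, with ordinary matrix multiplication.
As in \cite{HSS19}, numerical precision costs polylogarithmic factors: $\tO$ hides factors polylogarithmic in $d$, $1/\eps$, $1/\sigma$ and $1/\kappa_0$.

\begin{fact}\label{fact:eig}
Let $M$ be an $m\times m$ positive semidefinite matrix, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, which can be applied to a vector in time $t\ge m$.
Let $\alpha,\zeta,p\in(0,1)$.
Each of the following succeeds with probability at least $1-p$.
\begin{enumerate}
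\item[(a)] \emph{(Power method \cite{KW92}.)}
A unit vector $x$ with $x^\top Mx\ge(1-\alpha)\lambda_1$ can be found in time $\tO(t/\alpha)$.
If $M$ is explicit, repeated squaring does the same in time $\tO(m^3)$.
\item[(b)] \emph{(LazySVD \cite[Corollaries 3.2 and 4.3]{AL16}.)}
If $\lambda_n>0$ and $\lambda_{n+1}\le(1-\alpha)\lambda_n$, then in time $\tO(n(t+nm)/\sqrt\alpha)$ one can find an isometry that is within $\zeta$ of an isometry onto the top-$n$ eigenspace.
\end{enumerate}
The hidden factors here are polylogarithmic in $m$, $1/\alpha$, $1/p$, and in (b) also in $1/\zeta$ and $\lambda_1/\lambda_n$.
\end{fact}

We choose $p$ so that all calls to these routines succeed together with probability $0.995$, and from now on assume that they do.

\section{Lifting}\label{sec:lift}

\begin{algorithm}[\textsc{lift}]\label{alg:lift}
\emph{Input:} $T$. \emph{Output:} $W\in\R^{n\times d^2}$ and $U\in\R^{nd\times n}$.
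\begin{enumerate}
\item Compute an isometry $Q$ onto the top-$n$ eigenspace of $T$.
Take a Cholesky factorization $Q^\top TQ=ZZ^\top$ and set $W=Z^{-1}Q^\top$, so that $WTW^\top=\Id$.
\item With $L=J(Q\ot\Id_d)$, compute an isometry $V$ onto the top-$n$ eigenspace of $\Id-L^\top L$.
\item Orthonormalize the columns of $(WQ\ot\Id_d)V$ to obtain $U$.
\end{enumerate}
Steps 1 and 2 use Fact~\ref{fact:eig}(b) with precision $\zeta=\eps\sigma^3\kappa_0/(100n^2)$.
\end{algorithm}

The columns of $Q$ are symmetric $d\times d$ matrices, and hence so are the rows of $W$.

\begin{lemma}[Correctness and running time of \textsc{lift}]\label{lem:lift}
In time $\tO(nd^4+n^2d^3/\kappa_0)$ we can compute $W$, $U$ and a number $\eta\in(0,1]$ with the following property.
There are orthonormal bases $(b_i)$ and $(c_i)$ of $\R^n$ such that, with $U_0$ as in \eqref{eq:U0},
\begin{equation}\label{eq:lift}
  \|U-U_0\|\le\eta,\qquad \eta\,(1+\|W\|)^2=O(\eps),\qquad Wa_i^{\ot2}=b_i+O(\eps)\quad\text{for all } i.
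\end{equation}
\end{lemma}

\begin{proof}
Let $S_2=\Span\{a_i^{\ot2}\}$ and $S_3=\Span\{a_i^{\ot3}\}$. Both have dimension $n$.
Put $\xi=\eps\sigma_n^{3/2}\kappa/\sqrt\mu$, so that $\|E\|\le\xi\sigma_n$ and $100\zeta\le\xi\le\eps\kappa$.

\emph{Step 1.}
By Weyl's inequality, $n$ eigenvalues of $T$ are at least $(1-\xi)\sigma_n$, and the others are at most $\xi\sigma_n$ in absolute value.
Let $\Lambda=Q^\top TQ$.
If $Q$ were exact, then $TQ=Q\Lambda$, and $(\Id-\Pi_{S_2})Q=(\Id-\Pi_{S_2})EQ\Lambda^{-1}$ would have norm at most $\xi/(1-\xi)$.
Allowing for the error $\zeta$, and using $\|T\|\le2n$, we get $\Lambda\succeq\frac12\sigma_n\Id$ and $\|(\Id-\Pi_{S_2})Q\|\le2\xi$.
So $\|W\|^2\le2/\sigma_n$, and Fact~\ref{fact:align} gives an isometry $Q_0$ onto $S_2$ with $\|Q-Q_0\|\le4\xi$.

Let $A$ have columns $a_i^{\ot2}$.
The square matrix $WA$ satisfies $(WA)(WA)^\top=\Id-WEW^\top$, so its singular values are within $2\xi$ of $1$.
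Thus $\|WA-B\|\le2\xi$ for an orthogonal matrix $B$.
Its columns $b_i$ satisfy the last claim in \eqref{eq:lift}.

\emph{Step 2.}
Every $y\in S_2\ot\R^d$ can be written as $s+h$ with $s\in S_3$ and $h\in\mathcal H$. Since $Js=0$,
\begin{equation}\label{eq:ident}
  \|Jy\|=\|Jh\|\ge\kappa\|h\|\ge\kappa\dist(y,S_3).
\end{equation}
Hence $L_0=J(Q_0\ot\Id)$ has $n$ singular values equal to $0$, and the others are at least $\kappa$.
As $\|L-L_0\|\le4\xi$, the matrix $L$ has $n$ singular values at most $4\xi$, and the others are at least $\kappa-4\xi$.
So $\|LV\|\le5\xi$ and $\|L_0V\|\le9\xi$.

\emph{Step 3.}
Let $v$ be a unit vector in the image of $V$, and let $w=(Q\ot\Id)v$.
Applying \eqref{eq:ident} to $(Q_0\ot\Id)v$, which is within $4\xi$ of $w$, we obtain
\[
  w=\sum_iz_i\,a_i^{\ot3}+r\qquad\text{with}\qquad\|r\|\le13\xi/\kappa\le\tfrac12 .
\]
Since $\|w\|=1$, this forces $\sqrt\mu\,\|z\|\ge\frac12$. Therefore
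\begin{align*}
  \Big\|(W\ot\Id)w-\sum_iz_i\,b_i\ot a_i\Big\|
  &\le\|WA-B\|\,\Big\|\sum_iz_i\,e_i\ot a_i\Big\|+\|W\|\,\|r\|\\
  &=O\Big(\xi+\frac{\xi\sqrt\mu}{\kappa\sqrt{\sigma_n}}\Big)\|z\|=O(\eps\sigma_n)\|z\| .
\end{align*}
The vector $\sum_iz_i\,b_i\ot a_i$ has norm $\|z\|$.
So every unit vector in the image of $U$ is within $O(\eps\sigma_n)$ of $\Span\{b_i\ot a_i\}$.
By Fact~\ref{fact:align}, $U$ is within $O(\eps\sigma_n)\le O(\eps/\|W\|^2)$ of an isometry $U_0$ onto that span, and any such isometry has the form \eqref{eq:U0}.
Estimating $\|W\|^2$ within a factor of $2$ by the power method gives an upper bound $\eta=\Theta(\eps/\|W\|^2)$ on this distance.
Finally $\|W\|\ge\|Wa_1^{\ot2}\|\ge\frac12$, which gives the middle claim in \eqref{eq:lift} and $\eta\le1$.

\emph{Running time.}
Step 1 applies Fact~\ref{fact:eig}(b) to $T^2$, with $t=O(d^4)$ and $\alpha=\frac12$.
Step 2 applies it with $m=nd$, $t=O(nd^3)$ and $\alpha=\kappa_0^2/2$, which is valid because $(\kappa-4\xi)^2-(4\xi)^2\ge\kappa^2/2$.
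Everything else takes time $\tO(nd^4+n^3d)$, and $n^3d\le n^2d^3$.
\end{proof}

\section{Balancing}\label{sec:balance}

\begin{algorithm}[\textsc{balance}]\label{alg:balance}
\emph{Input:} $U$ and $\eta$. \emph{Output:} $X\in\R^{nd\times n}$.

Set $X=U$. If $\eta\le1/d$, stop.
Otherwise, search by the power method for unit vectors $x\in\R^n$ and $y\in\R^n\ot\R^d$ to which one of the following rules applies, and apply it. Repeat until none are found.
\begin{enumerate}
\item[(i)] If $y^\top(X-U)x\ge2\eta$, subtract $\eta\,yx^\top$ from $X$.
\item[(ii)] If $y^\top X^\flat x\ge1+\eta$, subtract $\eta\,(yx^\top)^\flat$ from $X$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Correctness and running time of \textsc{balance}]\label{lem:balance}
If $\|U-U_0\|\le\eta\le1$, then Algorithm~\ref{alg:balance} runs in time $\tO(n^3d)$, and its output satisfies
\begin{equation}\label{eq:balance}
  \|X-U_0\|\le4\eta,\qquad\|X^\flat\|\le3,\qquad\|X^\flat b_i-c_i\ot a_i\|\le4\sqrt\eta\quad\text{for all } i.
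\end{equation}
\end{lemma}

\begin{proof}
Each slice of $U-U_0$ has norm at most $\eta$, so $\|U^\flat-U_0^\flat\|\le\eta\sqrt d$.
If $\eta\le1/d$, this is at most $\sqrt\eta$, and $X=U$ satisfies \eqref{eq:balance}.
Assume then that $\eta>1/d$.

Each update subtracts $\eta Z$ from $X$, for some $Z$ with $\|Z\|_F=1$.
Moreover $\ip{Z,X-U_0}\ge\eta$: under rule (i) because $\|U_0-U\|\le\eta$, and under rule (ii) because $\|U_0^\flat\|=1$.
So the update lowers $\|X-U_0\|_F^2$ by $2\eta\ip{Z,X-U_0}-\eta^2\ge\eta^2$.
Initially $\|X-U_0\|_F^2\le n\eta^2$, so there are at most $n$ updates.

For rule (i), apply Fact~\ref{fact:eig}(a) to $(X-U)^\top(X-U)$ with $\alpha=\frac12$, and take $y$ parallel to $(X-U)x$.
This takes time $\tO(n^2d)$ and succeeds whenever $\|X-U\|>3\eta$.
For rule (ii), do the same with the $n\times n$ matrix $(X^\flat)^\top X^\flat=\sum_jX_jX_j^\top$ and $\alpha=\eta/2$.
This takes time $\tO(n^2/\eta)\le\tO(n^2d)$ and succeeds whenever $\|X^\flat\|>1+2\eta$.
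We form $\sum_jX_jX_j^\top$ once, in time $O(n^3d)$.
An update changes each slice by a matrix of rank at most one, so the sum can be maintained in time $O(n^2d)$ per update.
This proves the time bound.

At the end $\|X-U_0\|\le4\eta$ and $\|X^\flat\|\le1+2\eta$.
By \eqref{eq:flat}, $\ip{X^\flat b_i,c_i\ot a_i}=\ip{Xc_i,U_0c_i}\ge1-4\eta$. Hence
\[
  \|X^\flat b_i-c_i\ot a_i\|^2\le(1+2\eta)^2+1-2(1-4\eta)\le16\eta.\qedhere
\]
\end{proof}

\section{Rounding}\label{sec:round}

This section proves the following lemma.

\begin{lemma}\label{lem:round}
Given $W$ and $X$ as in Lemmas~\ref{lem:lift} and~\ref{lem:balance}, in time $\tO(n^{2+O(\eps)}d^3)$ we can compute at most $n$ unit vectors which, with probability $0.995$, have signed Hausdorff distance $O(\sqrt\eps)$ from $\{a_1,\dots,a_n\}$.
\end{lemma}

We first construct the random matrices, then analyze the walk that they drive, and finally turn the points of the walk into components.

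\subsection{Random matrices that isolate every component}

\begin{definition}
A random symmetric matrix $M$ \emph{$\theta$-isolates} a unit vector $c$ if
\[
  M=\gamma\,cc^\top+R+F,
\]
where $\gamma\sim\mathcal N(0,1)$, the symmetric matrix $R$ is independent of $\gamma$ and has $Rc=0$, and $\E\|F\|^2\le\theta^2$.
\end{definition}

Nothing is assumed about the size of $R$.
For $h\in\R^n$, let $G(h)$ be the vector $W^\top h$ viewed as a symmetric $d\times d$ matrix, and define the symmetric $n\times n$ matrix
\[
  M(h)=X^\top(\Id_n\ot G(h))X=\sum_{j,l}G(h)_{jl}\,X_j^\top X_l .
\]

\begin{lemma}\label{lem:isolate}
For $g\sim\mathcal N(0,\Id_n)$, the matrix $M(g)$ $O(\sqrt\eps)$-isolates every $c_i$.
\end{lemma}

\begin{proof}
Write $g=\gamma b_i+g'$ with $g'\perp b_i$, so that $\gamma$ and $g'$ are independent.
With $P=\Id-c_ic_i^\top$, take $R=PM(g')P$.
Since $M(g')-R=c_ic_i^\top M(g')+PM(g')c_ic_i^\top$, the remainder $F$ satisfies
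\[
  \|F\|\le|\gamma|\,\|M(b_i)-c_ic_i^\top\|+2\|M(g')c_i\| .
\]
For the first term, $\|G(b_i)\|\le\|W\|$ and $X=U_0+O(\eta)$, so \eqref{eq:lift} gives
\[
  M(b_i)=U_0^\top(\Id\ot G(b_i))U_0+O(\eps)=\sum_j\ip{b_i,Wa_j^{\ot2}}\,c_jc_j^\top+O(\eps)=c_ic_i^\top+O(\eps).
\]
For the second term, expanding in slices shows that $M(h)=(\Id_n\ot h^\top)Y$, where
\[
  Y=(\Id_n\ot W)(X^\flat\ot\Id_d)X .
\]
By \eqref{eq:balance} and \eqref{eq:lift}, the three factors of $Y$ act in turn as
\[
  c_i\ \mapsto\ b_i\ot a_i+O(\eta)\ \mapsto\ c_i\ot a_i\ot a_i+O(\sqrt\eta)\ \mapsto\ c_i\ot b_i+r,
\]
with $\|r\|=O(\eps+\sqrt\eta\,\|W\|)=O(\sqrt\eps)$.
As $g'\perp b_i$, we get $M(g')c_i=(\Id\ot g'^\top)r$.
The covariance of $g'$ is at most $\Id$, so $\E\|M(g')c_i\|^2\le\|r\|^2=O(\eps)$.
\end{proof}

\subsection{Finding an isolated vector by a random walk}

Let $f_0(t)=\frac{1-t^2}{1+t^2}$ and $f_1(t)=\frac{2t}{1+t^2}$.
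Then $f_0^2+f_1^2=1$, and $f_0(t)+\mathrm if_1(t)=2(1-\mathrm it)^{-1}-1$.
For real symmetric $M,M'$ we have $\|(\Id-\mathrm iM)^{-1}\|\le1$ and
\[
  (\Id-\mathrm iM)^{-1}-(\Id-\mathrm iM')^{-1}=\mathrm i\,(\Id-\mathrm iM)^{-1}(M-M')(\Id-\mathrm iM')^{-1}.
\]
So for every real vector $x$,
\begin{equation}\label{eq:lip}
  \sum_{j=0,1}\|f_j(M)x-f_j(M')x\|^2\le4\|M-M'\|^2\|x\|^2 .
\end{equation}

\begin{algorithm}[\textsc{walk}]\label{alg:walk}
\emph{Input:} symmetric $M_1,\dots,M_k\in\R^{n\times n}$. \emph{Output:} unit vectors $x_0,\dots,x_k$.
\begin{enumerate}
\item Draw $x_0$ uniformly from the unit sphere.
\item For $s=1,\dots,k$, choose $j\in\{0,1\}$ with probability $\|f_j(M_s)x_{s-1}\|^2$, and let $x_s$ be the normalization of $f_j(M_s)x_{s-1}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:walk}
There are absolute constants $C,\theta_0>0$ such that the following holds for $0<\theta\le\theta_0$ and $k=\lceil C\log(n/\theta)\rceil$.
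Let $M_1,\dots,M_k$ be independent copies of an $n\times n$ matrix $M$ that $\theta$-isolates $c$.
Run \textsc{walk} $n$ times independently on these same matrices.
With probability $\Omega(n^{-O(\theta^2)})$, some point $x$ of some walk has $\ip{x,c}^2\ge1-O(\theta^2)$.
\end{lemma}

\begin{proof}
Let $P=\Id-cc^\top$ and $M'=M-F=\gamma cc^\top+R$.
Then $f_j(M')c=f_j(\gamma)c$ and $Pf_j(M')=f_j(R)P$.

\emph{One step.}
Let $\lambda=\big(\sum_j(\E|f_j(\gamma)|)^2\big)^{1/2}$.
This absolute constant is less than $1$, because $\sum_j\E f_j(\gamma)^2=1$ and $|f_0(\gamma)|$ has positive variance.
For a fixed vector $x$, the independence of $\gamma$ and $R$ and the Cauchy--Schwarz inequality give
\[
  \E\sum_j|f_j(\gamma)|\,\|Pf_j(M')x\|=\sum_j\E|f_j(\gamma)|\cdot\E\|f_j(R)Px\|\le\lambda\|Px\| .
\]
Using \eqref{eq:lip} and Cauchy--Schwarz to pass from $M'$ to $M$,
\begin{equation}\label{eq:contract}
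  \E\sum_j|f_j(\gamma)|\,\|Pf_j(M)x\|\le\lambda\|Px\|+2\theta\|x\| .
\end{equation}
Again by \eqref{eq:lip}, the symmetric matrix $N=\E\sum_jf_j(\gamma)f_j(M)$ satisfies
\begin{equation}\label{eq:survive}
  \|N\|\ge c^\top Nc=1-\tfrac12\,\E\sum_j\|f_j(M)c-f_j(\gamma)c\|^2\ge1-2\theta^2 .
\end{equation}

\emph{One walk.}
Let $\gamma_s$ be the copy of $\gamma$ that belongs to $M_s$.
For a word $w\in\{0,1\}^s$, put
\[
  \psi_w=f_{w_s}(M_s)\cdots f_{w_1}(M_1)\,x_0,\qquad\phi_w=f_{w_s}(\gamma_s)\cdots f_{w_1}(\gamma_1).
\]
Given $x_0$ and the matrices, the first $s$ choices of the walk spell $w$ with probability $\|\psi_w\|^2$, and in that case $x_s=\psi_w/\|\psi_w\|$.
Also $\sum_w\phi_w^2=1$.
We track the two quantities
\[
  \Phi_s=\E\sum_{w\in\{0,1\}^s}|\phi_w|\,\|\psi_w\|,\qquad
  \Phi_s^\perp=\E\sum_{w\in\{0,1\}^s}|\phi_w|\,\|P\psi_w\| .
\]
We have $\Phi_0^\perp\le1$, and \eqref{eq:contract} applied to each $\psi_w$ gives
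\begin{equation}\label{eq:rec}
  \Phi_{s+1}^\perp\le\lambda\Phi_s^\perp+2\theta\,\Phi_s .
\end{equation}
The steps are independent, so $\E[\sum_w\phi_w\psi_w\mid x_0]=N^sx_0$.
Let $z$ be a unit eigenvector of $N$ with eigenvalue $\pm\|N\|$. By the triangle inequality and \eqref{eq:survive},
\begin{equation}\label{eq:lower}
  \Phi_s\ge\E\|N^sx_0\|\ge\|N\|^s\,\E|\ip{z,x_0}|\ge\frac{(1-2\theta^2)^s}{2\sqrt n}.
\end{equation}

Let $K=4/(1-\lambda)$. We claim that $\Phi_s^\perp\le K\theta\,\Phi_s$ for some $s\le k$.
Otherwise \eqref{eq:rec} gives $\Phi_{s+1}^\perp\le\frac{1+\lambda}2\Phi_s^\perp$ at every step, and so
\[
  K\theta\,\frac{(1-2\theta^2)^k}{2\sqrt n}<\Phi_k^\perp\le\Big(\frac{1+\lambda}2\Big)^k .
\]
This is false when $\theta_0$ is small and $C$ is large.

Fix such an $s$; it is not random.
Call a vector $x$ \emph{good} if $\|Px\|\le2K\theta\|x\|$.
The words for which $\psi_w$ is not good contribute at most $\Phi_s^\perp/(2K\theta)\le\Phi_s/2$ to $\Phi_s$.
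By Cauchy--Schwarz,
\[
  \frac{\Phi_s^2}4\le\Big(\E\sum_{w:\ \psi_w\text{ good}}|\phi_w|\,\|\psi_w\|\Big)^2\le\E\sum_{w:\ \psi_w\text{ good}}\|\psi_w\|^2=\Pr(x_s\text{ is good}).
\]
By \eqref{eq:lower}, and since $\theta^2\log(1/\theta)\le1$, this probability is $\Omega(n^{-1-O(\theta^2)})$.

\emph{Many walks.}
Let $q$ be the probability that $x_s$ is good, conditional on $M_1,\dots,M_k$.
Under this conditioning, step $t$ of the walk changes the second moment matrix $\Sigma$ of the current point to $\sum_jf_j(M_t)\Sigma f_j(M_t)$.
So $\Sigma$ stays equal to $\Id/n$.
A good unit vector has $\ip{x,c}^2\ge1-4K^2\theta^2\ge\frac12$, so Markov's inequality gives $q\le2/n$.
Hence at least one of the $n$ walks is good at time $s$ with conditional probability at least $1-e^{-nq}\ge nq/3$.
Averaging over the matrices gives $n\,\E q/3=\Omega(n^{-O(\theta^2)})$.
\end{proof}

\subsection{Putting things together}

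Fix $\theta=\Theta(\sqrt\eps)$ as supplied by Lemma~\ref{lem:isolate}, and $k$ as in Lemma~\ref{lem:walk}.
Choose $\tau=\Theta(\sqrt\eps)$ large enough that $4\eta\le\tau^2$ and that the conclusion of Lemma~\ref{lem:walk} gives $\ip{x,c}^2\ge1-\tau^2$.

\begin{algorithm}[\textsc{round}]\label{alg:round}
\emph{Input:} $W$ and $X$. \emph{Output:} a list of unit vectors, initially empty.

For a large constant $C'$, repeat the following $\lceil C'n^{C'\eps}\log(2n)\rceil$ times.
\begin{enumerate}
\item Draw independent $g_1,\dots,g_k\sim\mathcal N(0,\Id_n)$, and run \textsc{walk} $n$ times on $M(g_1),\dots,M(g_k)$.
\item For each point $x$ of each walk, view $Xx$ as an $n\times d$ matrix $D$, and find a unit vector $u$ with $\|Du\|\ge(1-\tau^2)\|D\|$.
\emph{Accept} $u$ if $\|Du\|\ge1-3\tau^2$.
Add an accepted $u$ to the list unless it is within $8\tau$ of a listed vector in $\dist_\pm$.
\end{enumerate}
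\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
By Lemmas~\ref{lem:isolate} and~\ref{lem:walk} and a union bound, with probability $0.995$ there is for every $i$ a visited point $x$ with $\ip{x,c_i}^2\ge1-\tau^2$. Assume that this happens.

Consider any visited point $x$. The weights $p_j=\ip{x,c_j}^2$ sum to $1$.
By \eqref{eq:balance}, $D$ is within $4\eta\le\tau^2$ of $\sum_j\ip{x,c_j}\,b_ja_j^\top$. So for every unit vector $u$,
\begin{equation}\label{eq:D}
  \Big|\,\|Du\|-\Big(\sum_jp_j\ip{a_j,u}^2\Big)^{1/2}\Big|\le\tau^2 .
\end{equation}
If $u$ is accepted, then $\sum_jp_j\ip{a_j,u}^2\ge1-8\tau^2$.
Since $\dist_\pm(u,a_j)^2\le2(1-\ip{a_j,u}^2)$, this gives
\begin{equation}\label{eq:avg}
  \sum_jp_j\dist_\pm(u,a_j)^2\le16\tau^2 .
\end{equation}
So every accepted vector is within $4\tau$ of some $\pm a_j$.
Listed vectors are more than $8\tau$ apart, and therefore there are at most $n$ of them.

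Now suppose that $p_i\ge1-\tau^2\ge\frac12$.
Then \eqref{eq:D} gives $\|D\|\ge\|Da_i\|\ge1-2\tau^2$, so the vector $u$ found from $x$ is accepted.
By \eqref{eq:avg}, $\dist_\pm(u,a_i)\le6\tau$.
Hence $a_i$ is within $14\tau$ of the list, and the signed Hausdorff distance is at most $14\tau=O(\sqrt\eps)$.

It remains to bound the cost of one repetition. Note that $k=\tO(1)$.
Forming $M(g_s)$ takes time $O(n^2d^2+n^3d)$, and forming $f_0(M(g_s))$ and $f_1(M(g_s))$ takes time $O(n^3)$.
Each of the $n(k+1)$ points then costs $O(n^2)$ to generate and $O(n^2d+nd^2)$ to turn into $D$ and $D^\top D$.
Finding $u$ by Fact~\ref{fact:eig}(a) costs $\tO(d^3)$, and scanning the list costs $O(nd)$.
Since $n\le d^2$, the total is $\tO(n^2d^3)$.
\end{proof}

\section{Combining the stages for the final algorithm}\label{sec:final}

\begin{algorithm}[\textsc{decompose}]\label{alg:main}
Run \textsc{lift} on $T$ to get $W$, $U$ and $\eta$.
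Run \textsc{balance} on $U$ and $\eta$ to get $X$.
Return the output of \textsc{round} on $W$ and $X$.
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $\sigma,\kappa_0>0$.
Let $a_1,\dots,a_n\in\R^d$ be unit vectors with $\sigma_n\ge\sigma$ and $\kappa\ge\kappa_0$, and let $\|E\|\le\eps\,\sigma_n^{5/2}\kappa/\sqrt\mu$.
Given $T=\sum_ia_i^{\ot4}+E$ and $n,\eps,\sigma,\kappa_0$, Algorithm~\ref{alg:main} runs in time
\[
  \tO\Big(nd^4+\frac{n^2d^3}{\kappa_0}+n^{2+O(\eps)}d^3\Big).
\]
With probability at least $0.99$, it returns at most $n$ unit vectors whose signed Hausdorff distance from $\{a_1,\dots,a_n\}$ is $O(\sqrt\eps)$.
\end{theorem}

The main theorem of \cite[Section 7]{HSS19} is the following consequence.

\begin{corollary}[Hopkins, Schramm and Shi]\label{cor:hss}
For all $d,n$, all $\eps,\beta,\delta\in(0,1)$ and all $\sigma,\kappa_0>0$ there is a randomized algorithm with running time
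\[
  \tO\Big(\frac{nd^4}{\sqrt\sigma}+\frac{n^2d^3}{\kappa_0}+\frac{n^{2+O(\beta)}d^3}{\beta}\Big)
\]
and the following property.
Let $a_1,\dots,a_n\in\R^d$ be unit vectors with $\sigma_n\ge\sigma$ and $\kappa\ge\kappa_0$, and let $\|E\|\le\eps\,\sigma_n^7\kappa^2/\mu$.
Then there is a set $S\subseteq\{a_1,\dots,a_n\}$ with $|S|\ge(1-\delta)n$ such that, on input $\sum_ia_i^{\ot4}+E$, with probability at least $0.99$ the algorithm returns $\tO(n)$ vectors at signed Hausdorff distance $O(\eps/(\delta\beta))^{1/16}$ from $S$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses are those of \eqref{eq:hyp}.
Apply Lemmas~\ref{lem:lift}, \ref{lem:balance} and~\ref{lem:round} in turn and add their running times, using $n^3d\le n^2d^3$.
The eigenvector routines fail with probability at most $0.005$, and so do the walks.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hss}]
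Take $S=\{a_1,\dots,a_n\}$.
If $\eps>\eps_0\delta\beta$, return any one unit vector: its signed Hausdorff distance from $S$ is at most $\sqrt2=O(\eps/(\delta\beta))^{1/16}$.
Otherwise $\eps\le\eps_0$ and $\eps\le\beta$.
Since $\sigma_n,\kappa\le1\le\mu$, we have $\sigma_n^7\kappa^2/\mu\le\sigma_n^{5/2}\kappa/\sqrt\mu$, so Theorem~\ref{thm:main} applies.
Its running time is within the stated bound because $\sigma\le1$ and $\eps\le\beta<1$.
Its error is within the stated bound because $\sqrt\eps\le(\eps/(\delta\beta))^{1/16}$.
\end{proof}

\begin{thebibliography}{DdLST22}

\bibitem[Agm54]{Agm54}
S.~Agmon.
The relaxation method for linear inequalities.
\emph{Canad. J. Math.} 6 (1954), 382--392.

\bibitem[AL16]{AL16}
Z.~Allen-Zhu and Y.~Li.
LazySVD: Even faster SVD decomposition yet without agonizing pain.
\emph{NIPS} 2016. arXiv:1607.03463.

\bibitem[BB11]{BB11}
M.~Bauer and D.~Bernard.
Convergence of repeated quantum non-demolition measurements and wave function collapse.
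\emph{Phys. Rev. A} 84 (2011), 044103. arXiv:1106.4953.

\bibitem[BCFFS17]{BCFFS17}
M.~Ballesteros, N.~Crawford, M.~Fraas, J.~Fr\"ohlich and B.~Schubnel.
Perturbation theory for weak measurements in quantum mechanics, I: Systems with finite-dimensional state space.
arXiv:1709.03149, 2017.

\bibitem[DdLST22]{DdLST22}
J.~Ding, T.~d'Orsi, C.-H.~Liu, D.~Steurer and S.~Tiegel.
Fast algorithm for overcomplete order-3 tensor decomposition.
\emph{COLT} 2022. arXiv:2202.06442.

\bibitem[Har70]{Har70}
R.~A.~Harshman.
Foundations of the PARAFAC procedure: Models and conditions for an ``explanatory'' multi-modal factor analysis.
\emph{UCLA Working Papers in Phonetics} 16 (1970), 1--84.

\bibitem[HSS19]{HSS19}
S.~B.~Hopkins, T.~Schramm and J.~Shi.
A robust spectral algorithm for overcomplete tensor decomposition.
\emph{COLT} 2019. Full version: arXiv:2203.02790, 2022.

\bibitem[KW92]{KW92}
J.~Kuczy\'nski and H.~Wo\'zniakowski.
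Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start.
\emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 1094--1122.

\bibitem[LCC07]{LCC07}
L.~De~Lathauwer, J.~Castaing and J.-F.~Cardoso.
Fourth-order cumulant-based blind identification of underdetermined mixtures.
\emph{IEEE Trans. Signal Process.} 55 (2007), 2965--2973.

\bibitem[MK06]{MK06}
H.~Maassen and B.~K\"ummerer.
Purification of quantum trajectories.
\emph{IMS Lecture Notes Monogr. Ser.} 48 (2006), 252--261. arXiv:quant-ph/0505084.

\bibitem[MS54]{MS54}
T.~S.~Motzkin and I.~J.~Schoenberg.
The relaxation method for linear inequalities.
\emph{Canad. J. Math.} 6 (1954), 393--404.

\bibitem[MSS16]{MSS16}
T.~Ma, J.~Shi and D.~Steurer.
Polynomial-time tensor decompositions with sum-of-squares.
\emph{FOCS} 2016. arXiv:1610.01980.

\bibitem[Nov62]{Nov62}
A.~B.~J.~Novikoff.
On convergence proofs on perceptrons.
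\emph{Proc. Symposium on the Mathematical Theory of Automata} 12 (1962), 615--622.

\bibitem[SS17]{SS17}
T.~Schramm and D.~Steurer.
Fast and robust tensor decomposition with applications to dictionary learning.
\emph{COLT} 2017. arXiv:1706.08672.

\end{thebibliography}

\end{document}
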